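# Sample Sizes for Two-Stage Unit Commitment That Do Not Grow with the Fleet or the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic unit commitment models are solved on a sample of scenarios, and the general bounds on the required sample size grow with the number of generators times the number of periods. We show that both factors can be removed. The setting is the two-stage model with binary commitments, ramp-limited generators, continuous recourse and convex Lipschitz imbalance penalties. Errors are measured as a fraction $\epsilon$ of $\lambda CT$, where $\lambda$ bounds the prices, $C$ bounds the total capacity and the load, and $T$ is the horizon. On a single bus, $\tilde O(\tau/\epsilon^3)$ scenarios suffice for the sample average approximation if every generator can cross its range in $\tau$ periods. With arbitrary ramp limits, $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ scenarios suffice. Both bounds hold uniformly over all schedules and for every distribution. They extend to random outages, to mixture ambiguity sets and, with a dependence on the number of buses, to networks. Conversely, if arbitrary first-stage constraints are allowed, no method achieves a bound $O(\tau^\beta\epsilon^{-\gamma})$ with $\beta<1$, and any bound that depends on $\epsilon$ alone must be superpolynomial.

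**Key words:** Unit commitment problem; ramp constraints; sample average approximation; mixture distribution; sample complexity

## 1 Introduction

In day-ahead unit commitment (UC for short), generators are switched on and reserves are scheduled before the wind is known. Two-stage models account for the subsequent redispatch by attaching one copy of the dispatch problem to each scenario [16]. The number of scenarios therefore determines the size of the mixed integer program that has to be solved.

Gourtani, Xu, Pozo and Nguyen [9] study such a model with ramp limits and an $n-1$ security criterion. They also propose two distributionally robust versions, one based on a known mean and one on a mixture of given distributions. All three are solved by sampling, and an exponential convergence rate with unspecified constants is stated for the moment version. Their experiments use 150 scenarios whether the system has 10, 50 or 100 generators. Small scenario sets have been found to work well elsewhere too [19]. This raises a basic question: does a larger system or a longer horizon need more scenarios?

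General theory suggests that it does. With $n$ generators and $T$ periods there are of order $nT$ first-stage variables, all of which can be fitted to the sample. Table 1 lists the closest results known to us.

*Table 1: Sample size bounds for scenario approximations*

| Reference | Problem | Integer variables | Number of scenarios |
|---|---|---|---|
| [10, 15] | general stochastic program | yes | $\tilde O(nT/\epsilon^2)$ when applied to UC |
| [4, 7] | general convex program | no | linear in the dimension in the worst case |
| [14] | strongly convex or regularized program | no | independent of the dimension |
| [8] | chance-constrained UC without a network | yes | grows with $T$ but not with $n$ |
| This paper | two-stage UC with ramp limits | yes | grows with neither $n$ nor $T$ |

These results can be compared on three points.

- *Convexity.* The dimension-free bounds in [14] rely on strong convexity, and convexity alone is not enough [7]. Here the first-stage cost and feasible set are arbitrary, and the sampled problem is not regularized.

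- *Coupling in time.* Without ramp limits the recourse cost splits into single-period terms. With them, a slow unit links distant periods, and the commitment decides which periods are linked. Here the ramp limits may be arbitrary, and the load may have any dependence over time.

- *The quantity controlled.* Geng and Xie [8] control the probability of violating a constraint. Here we control the expected cost of optimal redispatch, for all schedules at once.

We assume continuous recourse and convex Lipschitz imbalance penalties. We measure errors as a fraction $\epsilon$ of $\lambda CT$, the value of the whole capacity over the whole horizon at the highest price. Our contributions are the following.

- If every unit can cross its range in $\tau$ periods, then $\tilde O(\kappa\min\{T,\tau/\epsilon\}/\epsilon^2)$ scenarios suffice (Theorem 3.1). The network parameter $\kappa$ equals 1 on a single bus and $m$ on $m$ buses. It is logarithmic in the number of monitored lines and contingencies when only the largest violation is penalized.

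- For arbitrary ramp limits on $m$ buses, $\exp(O((m/\epsilon)\log(m/\epsilon)))$ scenarios suffice (Theorem 4.1). On a single bus, the sample size is thus bounded by a function of the accuracy alone.

- If arbitrary first-stage constraints are allowed, that function is at least $\exp(c\log^2(1/\epsilon)/\log\log(1/\epsilon))$ for every method. Moreover, the exponent 1 of $\tau$ is optimal among bounds polynomial in $\tau$ and $1/\epsilon$ (Theorem 5.1).

The proofs adapt known tools. The first uses Maurey's sampling argument [13], applied to generators, and a derandomization trick of Newman [12]. The second uses a shifted partition in the manner of Baker [1]. It then treats the iterations of a primal-dual method as the layers of a neural network are treated in [2], and handles the schedule-dependent time scales by the Hardy–Littlewood maximal inequality. The third embeds locally decodable codes [20] recursively in a dispatch problem. Codes were used for sampling lower bounds in general convex optimization by Feldman [7].

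Section 2 sets up the model. Sections 3 and 4 prove the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes. Appendix A collects three facts about ramp constraints. Throughout, $K$ and $c$ denote positive absolute constants whose values may change, and $\tilde O$ hides logarithms of the displayed parameters.

## 2 Stochastic unit commitment problem

### 2.1 Two-stage UC with ramp limits

There are $n$ units, $T$ periods and $m$ buses. Unit $i$ is located at bus $b(i)$ and has capacity $C_i>0$ and ramp limits $RU_i,RD_i\ge0$. A *schedule* $x$ belongs to an arbitrary set $\mathcal X$ and has first-stage cost $c_0(x)$. For each unit and period it determines, in any manner:

- output bounds $0\le \underline y_{it}\le\bar y_{it}\le C_i$;
- step limits $(U_{it},D_{it})$, equal either to $(RU_i,RD_i)$ or to $(C_i,C_i)$;
- a redispatch cost $a_{it}(y)=\max\{c^+_{it}(y-q_{it}),\,c^-_{it}(y-q_{it})\}$, with $q_{it}\in[0,C_i]$ and $|c^\pm_{it}|\le\lambda$.

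The trajectories available to unit $i$ form the set
$$Y_i(x)=\{y\in\mathbb R^T:\ \underline y_{it}\le y_t\le\bar y_{it}\ \ \forall t,\quad -D_{it}\le y_t-y_{t-1}\le U_{it}\ \ \forall t\ge2\}.$$

A scenario $\xi$ determines availabilities $\alpha_{it}(\xi)\in[0,1]$, which describe outages. It also determines penalties $\psi_t(\xi,z)$ on the vector $z\in\mathbb R^m$ of nodal generation. Both are measurable in $\xi$. With $e_b$ denoting the $b$th unit vector, the recourse cost is
$$g(x,\xi)=\min_{y_i\in Y_i(x)}\ \sum_{t=1}^T\Big[\sum_i\alpha_{it}a_{it}(y_{it})+\psi_t\Big(\xi,\sum_i\alpha_{it}y_{it}e_{b(i)}\Big)\Big].\tag{2.1}$$

The following assumption is in force throughout.

**Assumption 2.1**

(a) $Y_i(x)$ is nonempty for all $i$ and all $x\in\mathcal X$.

(b) Each $\psi_t(\xi,\cdot)$ is convex and $\lambda$-Lipschitz for a fixed seminorm $\|\cdot\|$ with $\|e_b\|\le1$ for all $b$.

(c) $\sum_iC_i\le C$ and $|\psi_t(\xi,0)|\le\lambda C$.

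Part (a) does not involve $\xi$, so it is a first-stage constraint. Define the *ramp time*
$$\tau=\min\Big\{T,\ \max_i\big\lceil C_i/\min(RU_i,RD_i)\big\rceil\Big\},$$
with $\tau=T$ if some ramp limit is zero. Let $\kappa\ge1$ be any number such that
$$\mathbb E\Big\|\sum_rZ_r\Big\|^2\le\kappa\sum_r\mathbb E\|Z_r\|^2\tag{2.2}$$
for all independent centred random vectors $Z_r$ in $\mathbb R^m$. Three cases are of interest.

1. On a single bus with priced load shedding and wind spillage, $\kappa=1$.
2. Suppose net injections must lie in a convex set, such as the set allowed by DC line limits before and after line outages, and shedding and spillage are priced at every bus. Then the $\ell_1$ norm can be used, with $\kappa=m$.
3. Suppose the penalty is $\lambda$ times the largest violation among $R\ge3$ linear constraints with fixed coefficients in $[-1,1]$. Then Nemirovski's inequality [6] gives $\kappa=2e\log R$.

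The model in [9] is case 1 with $\alpha\equiv1$. Its output bounds are the scheduled energy plus or minus the scheduled reserves. Its deployment costs have the form $a_{it}$ when deploying reserve up and down simultaneously is not profitable, as in its data. Next to an off period, its start-up and shut-down ramps are simply output bounds, so the step limits there can be set to $(C_i,C_i)$. Its $n-1$ constraint, in the form (A.2) of that paper, refers only to the schedule and a fixed worst-case wind, and we place it in $\mathcal X$. Minimum up and down times can be placed there too.

### 2.2 Mixture model and sample average approximation

Let the true distribution lie in the convex hull of $P_1,\dots,P_J$. The robust problem is then
$$\min_{x\in\mathcal X}\ c_0(x)+\max_{j\le J}\mathbb E_{P_j}[g(x,\xi)],\tag{2.3}$$
and $J=1$ gives the ordinary stochastic model. The sample average approximation (SAA) replaces each expectation by an average over $N$ independent scenarios. Its accuracy is governed by
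$$\mathcal E_N(P)=\frac1{\lambda CT}\,\mathbb E\sup_{x\in\mathcal X}\Big|\frac1N\sum_{s=1}^Ng(x,\xi^s)-\mathbb E_P[g(x,\xi)]\Big|.$$

**Proposition 2.1** *Suppose that $\mathcal E_N(P_j)\le\epsilon$ for all $j$. Then, with probability at least $1-Je^{-N\epsilon^2/18}$, the sampled and true objectives of (2.3) differ by at most $2\epsilon\lambda CT$ at every schedule. On this event, a schedule with optimality gap $\delta$ in the sampled problem has gap at most $\delta+4\epsilon\lambda CT$ in (2.3).*

**Proof:** We have $|g|\le3\lambda CT$, so changing one scenario changes the normalized supremum by at most $6/N$. Apply the bounded differences inequality [18] and a union bound over $j$. □

In Sections 3 and 4 we rescale so that $\lambda=C=1$, and we measure each output as a fraction of the unit's capacity. Then $Y_i(x)\subset[0,1]^T$, the step limits can be capped at 1, and unit $i$ enters both inner sums of (2.1) with weight $w_i=C_i/C$. By adding a fast unit that is always off, we may assume that $\sum_iw_i=1$.

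We shall repeatedly use the following consequence of the Lipschitz bounds.

**(P)** *If each $Y_i$ is replaced by a subset of $[0,1]^T$ within $\ell_1$ Hausdorff distance $\theta T$, and each $a_{it}$ by a function within $\theta$ on $[0,1]$, then $g$ changes by at most $3\theta T$.*

By (P) and Lemma A.1(ii), the functions $g(x,\cdot)$ form a separable set in the uniform norm. The suprema below are therefore measurable.

## 3 Bounded ramp times

For an interval $B$ of periods, let $g_B(x,\xi)$ be the value of (2.1) when the sum is restricted to $t\in B$. It depends on $Y_i(x)$ only through its projection onto $B$. We first show that these functions can be covered by a set whose size does not depend on $n$.

**Lemma 3.1** *Let $|B|\le L$ and $0<\eta\le1$, and let $P_N$ be the empirical distribution of any $N$ scenarios. The functions $g_B(x,\cdot)/|B|$, $x\in\mathcal X$, can be covered by $\mathcal N$ balls of radius $12\eta$ in $L^2(P_N)$, where*
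$$\log\mathcal N\le K\frac{\kappa L}{\eta^2}\log\frac{3LN}{\eta}.$$

**Proof:** The idea is to replace the fleet by a small random fleet. There are three steps.

*Step 1.* Put $k=\lceil\kappa/\eta^2\rceil$. Draw units $i_1,\dots,i_k$ independently with probabilities $w_i$. Let $\hat g_B$ be the value for the fleet made of these $k$ units, each with weight $1/k$, where repeated units count as separate copies.

Fix $x$ and $\xi$, and let $(y_i)$ be optimal for $g_B$. Write
$$f_i(y)=\sum_{t\in B}\alpha_{it}a_{it}(y_t),\qquad F=\sum_iw_if_i(y_i),\qquad z_t=\sum_iw_i\alpha_{it}y_{it}e_{b(i)}.$$
Let $\hat F$ and $\hat z_t$ be the corresponding averages over the sampled units, with the same trajectories $y_i$. These trajectories are feasible for the sampled fleet, so
$$\hat g_B\le\hat F+\sum_{t\in B}\psi_t(\xi,\hat z_t).$$

Since the penalties are finite and convex, there are subgradients $\pi_t\in\partial\psi_t(\xi,z_t)$ such that each $y_i$ minimizes $f_i(y)+\sum_{t\in B}\alpha_{it}\pi_{t,b(i)}y_t$ over $Y_i(x)$. Bound each penalty below by its tangent at $z_t$ and minimize unit by unit. This gives
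$$\hat g_B\ge\hat F+\sum_{t\in B}\big[\psi_t(\xi,z_t)+\pi_t\cdot(\hat z_t-z_t)\big].$$
The two inequalities and Assumption 2.1(b) imply
$$|\hat g_B-g_B|\le|\hat F-F|+\sum_{t\in B}\|\hat z_t-z_t\|.$$

Now $\mathbb E|\hat F-F|^2\le|B|^2/k$, and $\mathbb E\|\hat z_t-z_t\|^2\le4\kappa/k$ by (2.2). Hence $\mathbb E|\hat g_B-g_B|^2\le9\eta^2|B|^2$. Call the tuple $(i_1,\dots,i_k)$ *good* for $x$ if
$$\|\hat g_B(x,\cdot)-g_B(x,\cdot)\|_{L^2(P_N)}\le5\eta|B|.$$
Averaging over $P_N$ and applying Markov's inequality, we see that the tuple is good with probability at least $1/2$.

*Step 2.* The vectors $(g_B(x,\xi^s)/|B|)_{s\le N}$ lie in $[-3,3]^N$. Choose $\mathcal X_0\subset\mathcal X$ of size at most $(7/\eta)^N$ whose vectors approximate all of them within $\eta$ in every coordinate. Draw $\lfloor\log_2|\mathcal X_0|\rfloor+1$ independent tuples. By a union bound, with positive probability this list contains a good tuple for each $x\in\mathcal X_0$. Fix such a list.

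*Step 3.* By Lemma A.1(i), the projection of $Y_i(x)$ onto $B$ is a chain polytope. Its tight data and the cost parameters $q_{it},c^\pm_{it}$ make up at most $7L$ numbers in $[-1,1]$. Divide their range into at most $(3L/\eta)^{7L}$ cubes of side at most $\eta/L$.

Suppose that two schedules put each unit of a tuple in the same cube. By Lemma A.1(ii) and (P), their values of $\hat g_B$ differ by at most $6\eta|B|$. For each tuple in the list and each assignment of cubes that occurs, keep one function $\hat g_B/|B|$. These functions form a cover of radius $\eta+5\eta+6\eta$, and their number is at most
$$\big(N\log_2(7/\eta)+1\big)(3L/\eta)^{7Lk}.$$
Taking logarithms proves the lemma. □

**Theorem 3.1** *Let Assumption 2.1 hold. For every distribution $P$ and every $N$,*
$$\mathcal E_N(P)\le K\min\bigg\{\Big(\frac{\kappa T\log^3(2N)}{N}\Big)^{1/2},\ \Big(\frac{\kappa\tau\log^3(2N)}{N}\Big)^{1/3}\bigg\}.$$

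**Proof:** Put $A=\kappa\log^3(2N)/N$. Since $\mathcal E_N\le6$ and $\tau\le T$, we may assume that $A\tau\le1$. Let
$$L=\min\{T,\lceil\tau^{2/3}A^{-1/3}\rceil\},$$
so that $L\le KN$. Cut the horizon into consecutive blocks of length $L$, the last possibly shorter.

For each block $B$, use symmetrization and Dudley's entropy integral truncated at $N^{-1/2}$ [18]. By Lemma 3.1, the expected uniform deviation of the sample mean of $g_B/|B|$ is at most
$$\frac K{\sqrt N}+\frac K{\sqrt N}\int_{N^{-1/2}}^{3}\frac{\sqrt{\kappa L\log(2N)}}{\eta}\,d\eta\le K\sqrt{AL}.\tag{3.1}$$
If $L=T$, this proves the theorem, because then $\sqrt{AT}\le\sqrt2\,(A\tau)^{1/3}$.

Suppose that $L<T$. Then $\tau\le L<T$, so every step limit is at least $1/\tau$. Take optimal trajectories for each block and join them from left to right by Lemma A.1(iii). This alters at most the first $\tau$ periods of each block after the first, at a cost of at most 2 per period. Therefore
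$$0\le g-\sum_Bg_B\le2\tau T/L.$$
With (3.1), we obtain $\mathcal E_N\le K\sqrt{AL}+2\tau/L\le K(A\tau)^{1/3}$. Finally, $(A\tau)^{1/3}\le\sqrt{AL}\le\sqrt{AT}$ in this case. □

## 4 Arbitrary ramp limits

If ramp times are unbounded, no fixed block length works for all units and schedules. We therefore give each unit its own blocks. Fix an integer $M\ge2$ and put $d=M^2$.

**Lemma 4.1** *There is a family $\mathcal D$ of polytopes, each contained in $[0,1]^p$ for some $p\le d$, with $\log|\mathcal D|\le KM^3$ and the following property. For each $i$ and $x$, the set $Y_i(x)$ is within $\ell_1$ Hausdorff distance $6T/M$ of a set $Y_i'(x)$ of this form:*

- *there are disjoint intervals of periods, called blocks, each divided into at most $d$ intervals of equal length, called cells;*
- *trajectories are constant on cells and zero outside the blocks;*
- *the vector of cell values in each block ranges over a member of $\mathcal D$, independently of the other blocks.*

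**Proof:** Omit the index $i$. Define a clock by $v_1=0$ and $v_t=v_{t-1}+\min(U_t,D_t)$, and let $Z_k=\{t:k\le v_t<k+1\}$. Choose a residue class modulo $M$ such that the sets $Z_k$ with $k$ in that class contain at most $T/M$ periods in total. Cut the horizon just before each nonempty one of these sets.

Within each resulting interval $B$, the clock advances by less than $M$. The smaller of $U_t$ and $D_t$ is always in the same direction. A feasible trajectory therefore moves at most $M$ in that direction on $B$, and its total variation on $B$ is at most $2M+1$.

Fill $B$ from the left with cells of length $\ell=\lceil|B|/d\rceil$, leaving at most $\ell-1$ periods over. These cells form one block. Replace a trajectory on each cell by its value in the first period of the cell, and by zero on the leftover periods. The $\ell_1$ error on $B$ is at most
$$(\ell-1)(2M+2)\le4|B|/M.$$

Let the vector of cell values range over the projection of $Y_i(x)$ onto the first periods of the block's cells. We have just approximated every member of $Y_i(x)$ by such vectors. Conversely, choose one vector for each block, extend each to a member of $Y_i(x)$, and join the extensions by Lemma A.1(iii). The joins alter only the selected sets $Z_k$. The Hausdorff distance is therefore at most $5T/M$.

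By Lemma A.1(i), each projection is a chain polytope described by at most $4d$ numbers in $[0,1]$. Divide the range of the tight data into cubes of side $1/(Md)$. Let $\mathcal D$ contain one chain polytope from each cube that contains one. By Lemma A.1(ii), passing to members of $\mathcal D$ adds at most $T/M$ to the distance. □

The blocks depend on $x$, and the number of ways to choose them is unbounded as $T$ grows. The next lemma avoids counting them.

Fix scenarios $\xi^1,\dots,\xi^N$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. For a bounded function $h(x,\xi)$, and for a family $\mathbf h=(h_t)_{t\le T}$ of such functions, put
$$[h]_\sigma=\sup_x\Big|\frac1N\sum_s\sigma_sh(x,\xi^s)\Big|,\qquad \mathcal R(\mathbf h)=\Big(\frac1T\sum_t\mathbb E_\sigma[h_t]_\sigma^2\Big)^{1/2}.$$
The functional $\mathcal R$ is a seminorm.

**Lemma 4.2**

*(i) For each $x$ and $t$, let $I(x,t)\subset B(x,t)$ be intervals with $t\in B(x,t)$ and $|B(x,t)|\le d\,|I(x,t)|$. Let $h'_t(x,\cdot)$ be either zero or the average of $h_u(x,\cdot)$ over $u\in I(x,t)$. Then $\mathcal R(\mathbf h')\le Kd\,\mathcal R(\mathbf h)$.*

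*(ii) Let $\Omega$ be a finite set. For each $\omega\in\Omega$, $t$ and $\xi$, let $\Gamma^\omega_{t,\xi}:\mathbb R^p\to\mathbb R$ be 1-Lipschitz in the Euclidean norm. Suppose that $|\Gamma^\omega_{t,\xi}(h^1_t,\dots,h^p_t)|\le3$ for all $\omega,t,x,\xi$. For any choice of labels $\omega(x,t)$, the family $h'_t=\Gamma^{\omega(x,t)}_{t,\xi}(h^1_t,\dots,h^p_t)$ satisfies*
$$\mathcal R(\mathbf h')\le\sqrt2\sum_{j=1}^p\mathcal R(\mathbf h^j)+K\sqrt{\log(2|\Omega|)/N}.$$

**Proof:** (i) For every $\sigma$, the triangle inequality gives
$$[h'_t]_\sigma\le d\,\max_{B\ni t}\frac1{|B|}\sum_{u\in B}[h_u]_\sigma,$$
where $B$ ranges over intervals. The maximum is the Hardy–Littlewood maximal function of the sequence $([h_u]_\sigma)_u$. This operator is bounded on $\ell_2(\mathbb Z)$ by an absolute constant [3]. Square, sum over $t$ and take expectations.

(ii) Maurer's inequality [11] states that, for 1-Lipschitz functions $\Gamma_s$, vectors $v_s(x)$ and independent uniform signs $\sigma_{sj}$,
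$$\mathbb E\sup_x\sum_s\sigma_s\Gamma_s(v_s(x))\le\sqrt2\,\mathbb E\sup_x\sum_{s,j}\sigma_{sj}v_{sj}(x).$$
Fix $t$ and consider the $2|\Omega|$ random variables
$$W_{\omega,\pm}=\sup_x\ \pm\frac1N\sum_s\sigma_s\Gamma^\omega_{t,\xi^s}\big(h^1_t(x,\xi^s),\dots,h^p_t(x,\xi^s)\big).$$
Each has mean at most $\sqrt2\sum_j\mathbb E[h_t^j]_\sigma$. Each changes by at most $6/N$ when one sign is flipped, so it is sub-Gaussian about its mean with variance proxy $9/N$. The largest of their deviations from their means therefore has $L^2$ norm at most $K\sqrt{\log(2|\Omega|)/N}$. Since $[h'_t]_\sigma\le\max W_{\omega,\pm}$, the claim follows from Minkowski's inequality in $t$. □

**Theorem 4.1** *Let Assumption 2.1 hold, with arbitrary ramp limits. For every distribution $P$, every $N$ and every integer $M\ge2$,*
$$\mathcal E_N(P)\le\frac KM+\frac{(mM)^{KmM}}{\sqrt N}.$$
*In particular, for $\epsilon\le1/2$ we have $\mathcal E_N(P)\le\epsilon$ whenever $N\ge\exp\big(K(m/\epsilon)\log(m/\epsilon)\big)$.*

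**Proof:** We approximate $g$ by a fixed number of iterations of a primal-dual method and follow $\mathcal R$ through the iterations.

*Step 1.* Replace $Y_i(x)$ by $Y'_i(x)$ from Lemma 4.1. Round $q_{it}$ and $c_{it}^\pm$ to multiples of $1/M$, and call the resulting costs $a'_{it}$. By (P), the new value $g'$ satisfies $|g'-g|\le18T/M$.

*Step 2.* Fix $x$ and $\xi$. Let $H_1$ be the space of arrays $y=(y_{it})$ in which each $y_i$ is constant on its cells and zero outside its blocks. Let $H_2=(\mathbb R^m)^T\times\mathbb R^{n\times T}$. Give these spaces the Hilbert norms
$$|y|_{H_1}^2=\frac1T\sum_{i,t}w_iy_{it}^2,\qquad |(z,v)|_{H_2}^2=\frac1T\sum_t\Big(|z_t|_2^2+\sum_iw_iv_{it}^2\Big).$$
Define
$$\mathcal Ay=\Big(\big(\textstyle\sum_iw_i\alpha_{it}y_{it}e_{b(i)}\big)_t,\ y\Big),\qquad \Phi(z,v)=\frac1T\sum_t\Big[\psi_t(\xi,z_t)+\sum_iw_i\alpha_{it}a'_{it}(v_{it})\Big].$$
Then $g'/T$ is the minimum of $\Phi(\mathcal Ay)$ over $\prod_iY_i'(x)$, and $\|\mathcal A\|^2\le2$. Feasible points have squared norm at most 1. Points in the domain of the conjugate $\Phi^*$ have all entries in $[-1,1]$, and so have squared norm at most $m+1$.

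Run the Chambolle–Pock method [5] with both step sizes equal to $1/2$. Start from $y^{-1}=y^0=0$ and zero dual variables $(\pi^0,\mu^0)$. With $\tilde y^k=2y^k-y^{k-1}$, the dual updates are
$$\pi_t^{k+1}=\operatorname{prox}_{\psi_t^*/2}\Big(\pi^k_t+\tfrac12\sum_iw_i\alpha_{it}\tilde y^k_{it}e_{b(i)}\Big),\qquad \mu_{it}^{k+1}=\operatorname{prox}_{(\alpha_{it}a'_{it})^*/2}\big(\mu^k_{it}+\tfrac12\tilde y^k_{it}\big).\tag{4.1}$$
On each block of unit $i$, the update $y_i^{k+1}$ is the Euclidean projection, onto the block's polytope, of the vector of cell averages of
$$y^k_{it}-\tfrac12\big(\alpha_{it}\pi^{k+1}_{t,b(i)}+\mu^{k+1}_{it}\big).\tag{4.2}$$

Theorem 1 of [5] applies when a saddle point exists and the product of the step sizes and $\|\mathcal A\|^2$ is less than 1. Both conditions hold here. With our step sizes, it bounds the primal-dual gap of the average of the first $k$ iterates, taken over bounded primal and dual sets, by $(R_1^2+R_2^2)/k$. Here $R_1$ and $R_2$ are the largest distances from the starting points to those sets.

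Take the sets to be the feasible set and the domain of $\Phi^*$. Let $y^{\mathrm{av}}$ be the average of $y^1,\dots,y^{mM}$. Then
$$|\Phi(\mathcal Ay^{\mathrm{av}})-g/T|\le\frac{m+2}{mM}+\frac{18}M\le\frac{21}M.\tag{4.3}$$

*Step 3.* Regard the iterates as functions of $(x,\xi)$. All their entries lie in $[-1,1]$. Let $r_k$ be the largest value of $\mathcal R$ among the families $(\pi^j_{t,b})_t$, $(\mu^j_{it})_t$ and $(y^j_{it})_t$, over all buses $b$, units $i$ and indices $j\le k$. Thus $r_0=0$. Put $\nu=\sqrt{M^3/N}$.

Multiplication by $\alpha_{it}(\xi)$ is covered by Lemma 4.2(ii). The sum over units in (4.1) is a convex combination, so it introduces no dependence on $n$. Proximal maps are nonexpansive. The first one in (4.1) has $m$ inputs and does not depend on $x$. The second has one input and depends on $x$ through at most $KM^3$ choices of $a'_{it}$. By Lemma 4.2(ii), all the new dual families and the families (4.2) therefore have $\mathcal R\le Km(r_k+\nu)$.

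For $j\le d$, consider the average of (4.2) over the $j$th cell of the block containing $t$, taken to be zero if there is no such cell. By Lemma 4.2(i), this family has $\mathcal R\le Kdm(r_k+\nu)$.

The value $y_{it}^{k+1}$ is either zero or one coordinate of the projection of these averages onto a member of $\mathcal D$. This gives at most $d|\mathcal D|+1$ possible maps, all 1-Lipschitz with values in $[0,1]$. Lemma 4.2(ii) now yields
$$r_{k+1}\le Kmd^2(r_k+\nu),\qquad\text{and hence}\qquad r_{mM}\le(mM)^{KmM}/\sqrt N.$$

*Step 4.* The quantity $\Phi(\mathcal Ay^{\mathrm{av}})$ is the time average of a family $\mathbf h$ obtained from the iterates by convex combinations and the maps $\alpha_{it}$, $a'_{it}$ and $\psi_t$. The last of these is $\sqrt m$-Lipschitz in the Euclidean norm. Applying Lemma 4.2(ii) once more gives
$$\mathbb E_\sigma[\Phi(\mathcal Ay^{\mathrm{av}})]_\sigma\le\mathcal R(\mathbf h)\le(mM)^{KmM}/\sqrt N.$$
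This holds for every sample. By symmetrization, $\mathcal E_N(P)\le2\,\mathbb E[g/T]_\sigma$, and (4.3) completes the proof. □

The primal-dual method serves only in the analysis. By Proposition 2.1, Theorems 3.1 and 4.1 apply to the ordinary sampled mixed integer program, however it is solved.

## 5 A worst-case study

It is natural to ask for a single bound that is polynomial in $1/\epsilon$ and independent of $\tau$. We show that none exists, because slow units allow a schedule to memorize a very large sample.

**Lemma 5.1** *Let $k\ge2$, and let $Q\ge4$ be a power of two. There is a single-bus instance without outages, with $\lambda=1$, net loads $\xi^1,\dots,\xi^S$ and a number $\Delta$ satisfying*
$$S\ge(Q/k)^{k^2},\qquad T\le Q^{k^2+5k},\qquad \Delta\ge Q^{-9k}CT,$$
*which has the following property. For every pattern $\zeta\in\{0,1\}^S$ there is an $n-1$ secure schedule $x_\zeta$, with zero first-stage cost, such that $g(x_\zeta,\xi^s)=\Delta\zeta_s$ for all $s$.*

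**Proof:** We construct a family of shortest path problems and then express them as dispatch problems.

*Step 1: a code.* Put $p=Q^k$. The polynomials of total degree at most $Q-2$ on $\mathbb F_Q^k$ form a space of functions of dimension
$$A=\binom{Q-2+k}{k}\ge(Q/k)^k.$$
Hence there are points $v_1,\dots,v_A$ at which their values can be prescribed freely. Each such polynomial sums to zero on every line, because $\sum_{u\in\mathbb F_Q}u^j=0$ for $0\le j\le Q-2$.

Compose the polynomials with a nonzero $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$. We obtain binary *codewords* of length $p$ whose bits at $v_1,\dots,v_A$ can be prescribed freely. The $r=(p-1)/(Q-1)$ lines through $v_j$, with $v_j$ removed, partition the other points. On each of these punctured lines, the parity of a codeword equals its bit at $v_j$. This is the usual local decoding of Reed–Muller codes [20].

*Step 2: networks.* Our directed networks have nodes $0,\dots,T$. Period $t$ gives a forward arc from $t-1$ to $t$ and a backward arc, with the lengths in Table 2. There are also fixed directed arcs of length zero, called *wires*. The scenario opens or closes the valves, and the schedule chooses the stored bits.

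*Table 2: Types of period*

| Type | Forward length | Backward length | Interval $I_t$ |
|---|---|---|---|
| gap, or stored bit 1 | 1 | 1 | $\{0\}$ |
| open valve, or stored bit 0 | 0 | 1 | $[0,1]$ |
| closed valve | 1 | 0 | $[-1,0]$ |

We build networks $G_0,\dots,G_k$ with the following property. The network $G_h$ has $A^h$ scenarios. For any pattern $\zeta$ on these scenarios, its bits can be chosen so that the distance from its first node to its last is $r^h\zeta_s$ in scenario $s$. The network $G_0$ is a single stored bit.

To form $G_h$, take $4p$ copies of $G_{h-1}$, indexed by $(v,a,b)\in\mathbb F_Q^k\times\{0,1\}^2$. Take also $V=(4p+1)^2$ valves, each consisting of $r^h$ periods. Arrange these components in a row, with a gap of $r^h$ periods between consecutive components and at both ends.

Call the first node of $G_h$ and the right ends of the copies *exits*. Call the last node of $G_h$ and the left ends of the copies *entrances*. Assign one valve to each pair of an exit and an entrance. Add a wire from the exit to the valve's left end, and a wire from the valve's right end to the entrance.

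A scenario of $G_h$ is a pair $(j,s)$, where $j\le A$ and $s$ is a scenario of $G_{h-1}$. Every copy receives scenario $s$. List the points other than $v_j$, one punctured line after another. Open exactly the valves for these connections:

- from the first node to $(v,0,b)$, where $v$ is first in the list;
- from $(v,a,b)$ to $(v',a\oplus b,b')$, where $v'$ follows $v$, provided that $a\oplus b=0$ if $v$ ends a line;
- from $(v,a,b)$ to the last node, where $v$ is last in the list and $a\oplus b=0$.

Here $b$ is a bit assigned to $v$, and $a$ records the parity so far. Thus routes through open valves correspond to binary words with even parity on every punctured line.

Given a pattern $\zeta$, choose for each $s$ a codeword $\omega^s$ with $\omega^s(v_j)=\zeta_{(j,s)}$ for all $j$. By induction, set the bits in copy $(v,a,b)$ so that its length in scenario $s$ is zero if $b=\omega^s(v)$, and $r^{h-1}$ otherwise.

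In scenario $(j,s)$, a route then has length $r^{h-1}$ times the Hamming distance from its word to $\omega^s$ on the points other than $v_j$. By Step 1, the smallest such distance is $r\zeta_{(j,s)}$. Any simple path that does not follow a route crosses one of the new gaps, or crosses a new closed valve forwards, and so has length at least $r^h$. This completes the induction.

Let $T_h$ be the number of periods in $G_h$. We have $T_h\le4pT_{h-1}+55p^2r^h$ and $p/Q\le r\le p$. It follows that $T_h/r^h\le4p^2(4Q)^h$. With $T=T_k$, $S=A^k$ and $\Delta=r^k$, we obtain
$$T/\Delta\le4Q^{4k},\qquad T\le Q^{k^2+5k}.\tag{5.1}$$

*Step 3: dispatch.* We use the classical correspondence between interval constraints and network flows [17]. Let the penalty be $|\xi_t-z|$.

For each level $h\le k$ and each of its $2V$ new wires, introduce a unit of capacity 1. It has zero costs, zero ramp limits and unrestricted start-up and shut-down ramps. In every copy of $G_h$, commit this unit with range $[0,1]$ exactly during the periods spanned by its wire. Different copies are separated by gaps, so the unit has an independently chosen constant output $y$ in each copy. Interpret $y$ as the flow on a forward wire, and $1-y$ as the flow on a backward wire.

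Add one cost-free unit with capacity 1 and ramp limits 1. Its range is $[0,1]$ on valves and stored zeros, and $\{0\}$ elsewhere. Let $n_t$ be the number of backward wires spanning period $t$. Set $\xi_t=2+n_t$ on closed valves and $\xi_t=1+n_t$ elsewhere.

Let $f_t$ be $1+n_t$ minus the total output of the wire units. The flows $f_t$ on the period arcs, together with the wire flows, carry a net amount of 1 across every period. They therefore form a unit flow from $0$ to $T$. Every unit flow with wire flows in $[0,1]$ arises in this way.

After the fast unit is optimized, the penalty in period $t$ is $\operatorname{dist}(f_t,I_t)$, with $I_t$ as in Table 2. This is at least the cost of $f_t$ under the arc lengths, with equality when $|f_t|\le1$. A unit flow costs at least as much as a shortest path, and a shortest simple path is a feasible flow. Hence $g$ equals the distance from $0$ to $T$.

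Finally, add two units with range $[0,2Vk+2]$, unrestricted ramps and deployment price 1. They do not change $g$, because shedding has the same price. Each can cover the largest load alone, so every schedule constructed above is $n-1$ secure. The total capacity is $C=6Vk+5\le175kp^2$. By (5.1), $CT/\Delta\le700kQ^{6k}\le Q^{9k}$. □

Consider methods that know the instance but see the distribution only through independent scenarios. Let $N(\epsilon,\tau)$ be the least sample size with which some method solves (2.3) for $J=1$ with expected optimality gap at most $\epsilon\lambda CT$. The method must do so for every distribution and every single-bus instance with ramp time at most $\tau$, with arbitrary $\mathcal X$. Put $N(\epsilon)=\sup_\tau N(\epsilon,\tau)$.

**Theorem 5.1**

*(i) For all sufficiently small $\epsilon$,*
$$\exp\Big(\frac{c\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\le N(\epsilon)\le\exp\Big(\frac K\epsilon\log\frac1\epsilon\Big).$$

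*(ii) We have $N(\epsilon,\tau)=\tilde O(\tau/\epsilon^3)$. For every $0\le\beta<1$ and $\gamma\ge0$, the ratio $N(\epsilon,\tau)/(\tau^\beta\epsilon^{-\gamma})$ is unbounded.*

**Proof:** The expected gap of SAA is at most $2\mathcal E_N\lambda CT$, so the upper bounds follow from Theorems 3.1 and 4.1.

For the lower bounds, take the instance of Lemma 5.1 and keep an even number $S'\ge S/2$ of its scenarios. Let $\mathcal X$ consist of one schedule for each pattern with exactly $S'/2$ ones on these scenarios. Choose a set $H$ of $S'/2$ scenarios uniformly at random, and let $P$ be uniform on $H$. The optimal cost is zero.

Suppose that $N\le S'/4$ and that the sample contains $u$ distinct scenarios. Given the sample, each of the $S'$ scenarios belongs to $H$ with probability at least
$$\frac{S'/2-u}{S'-u}\ge\frac13.$$
Every schedule in $\mathcal X$ therefore has conditional expected cost at least $\Delta/3$. So each method has expected gap at least $\Delta/3$ for some $H$, and
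$$N\big(\tfrac14Q^{-9k},\ Q^{k^2+5k}\big)\ge\tfrac18(Q/k)^{k^2}.\tag{5.2}$$

For (i), take $k^2\le Q<2k^2$. The accuracy in (5.2) is then at least $e^{-Kk\log k}$, and the right-hand side is at least $k^{k^2}/8$. Choose $k=\lfloor c\log(1/\epsilon)/\log\log(1/\epsilon)\rfloor$ with $c$ small enough.

For (ii), the ratio at the point in (5.2) is at least $Q^{(1-\beta)k^2-(5\beta+9\gamma)k}$ times a positive number independent of $Q$. Fix $k$ so that the exponent is positive, and let $Q\to\infty$. □

The restriction of $\mathcal X$ is needed only for the statement about arbitrary methods. If all schedules are allowed, let $P$ be uniform on the $S$ scenarios and let $\zeta$ indicate those missing from the sample. This gives $\mathcal E_N(P)\ge\frac12Q^{-9k}$ whenever $N\le S/2$. The same lower bounds therefore hold for uniform approximation without any added constraints.

## 6 Conclusion

For two-stage UC with ramp-limited generators and convex Lipschitz penalties on a fixed network, the sample size needed for accuracy $\epsilon\lambda CT$ is bounded independently of the fleet and the horizon. This applies to the stochastic and mixture models of [9], and to their extensions with transmission constraints and random outages. Ramp time is the parameter that matters. It enters our polynomial bound linearly up to logarithms, and no smaller power is possible. It can be removed entirely only at a superpolynomial cost in the accuracy.

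The error is additive and its scale includes the shedding price. We have not optimized the constants, so the theorems describe how sample sizes scale and do not certify a particular choice such as 150 scenarios. They do not cover integer recourse, storage, or the moment model of [9].

Two quantitative gaps remain. For bounded ramp times, the exponent of $1/\epsilon$ lies between the usual Monte Carlo value 2 and our value 3. For arbitrary ramp times, the exact growth of $N(\epsilon)$ between the bounds of Theorem 5.1(i) is open.

## A Properties of ramp constraints

A *chain polytope* is a nonempty set
$$Y=\{y\in\mathbb R^p:\ l_t\le y_t\le u_t\ \ \forall t,\quad -D_t\le y_t-y_{t-1}\le U_t\ \ \forall t\ge2\}$$
with all data in $[0,1]$. The data are *tight* if $l_t=\min_Yy_t$ and $u_t=\max_Yy_t$ for all $t$. This can always be arranged without changing $Y$. By convexity, every value in $[l_t,u_t]$ is then attained.

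**Lemma A.1** *Let $Y$ be a chain polytope.*

*(i) The projection of $Y$ onto any set of coordinates is a chain polytope.*

*(ii) Let $Y'\subset\mathbb R^p$ be a chain polytope whose tight data differ from those of $Y$ by at most $\theta$. Then the $\ell_\infty$ Hausdorff distance between $Y$ and $Y'$ is at most $p\theta$.*

*(iii) Let $y,y'\in Y$ and $s<p$. There is $z\in Y$ such that $z_t=y_t$ for $t\le s$, and $z_t=y'_t$ for every $t>s$ with $\sum_{j=s+1}^t\min(U_j,D_j)\ge1$.*

**Proof:** Take the data to be tight. Pointwise maxima and minima preserve the step constraints, and so do medians. In particular, the sequences $l$ and $u$ satisfy the step constraints.

(i) On the retained coordinates, keep the bounds $l_t$ and $u_t$. Between consecutive retained coordinates, add up the step limits and cap the sums at 1. These constraints clearly hold on the projection. Conversely, a vector satisfying them can be interpolated to a full sequence that satisfies the step constraints. The median of this sequence, $l$ and $u$ belongs to $Y$ and agrees with the given vector on the retained coordinates.

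(ii) Let $y\in Y$. Choose $y'_1$ to be the point of $[l'_1,u'_1]$ nearest to $y_1$. Then choose $y'_t$ to be the point nearest to $y_t$ in
$$\big[\max(l'_t,\,y'_{t-1}-D'_t),\ \min(u'_t,\,y'_{t-1}+U'_t)\big].$$
This interval is nonempty because the value $y'_{t-1}$ is attained in $Y'$. Its endpoints are within $|y_{t-1}-y'_{t-1}|+\theta$ of those of the corresponding interval for $Y$, which contains $y_t$. By induction, $|y_t-y'_t|\le t\theta$. The argument is symmetric in $Y$ and $Y'$.

(iii) For $t\le s$ put $z_t=y_t$. For $t\ge s$, let $z_t$ be the median of
$$y_s-\sum_{j=s+1}^tD_j,\qquad y'_t,\qquad y_s+\sum_{j=s+1}^tU_j.$$
The two definitions agree at $t=s$, and $z$ satisfies the step constraints. Since $y_t$ lies between the first and third numbers, $z_t$ lies between $y_t$ and $y'_t$. It therefore satisfies the output bounds. Once both sums are at least 1, the median equals $y'_t$. □
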